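# Centering and Saturation in Kernel Principal Component Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel principal component regression (KPCR) is usually run on centered features, while its learning theory usually concerns spectral cut-off without centering. The uncentered method is known to exploit every degree of smoothness. We show that centering can destroy this property, and we compute the resulting ceiling. If the constant function has smoothness $a$ relative to a universal kernel, centered KPCR saturates at smoothness $\max\{a,1-a\}$. Our upper and lower bounds match, and the lower bound holds even when the number of components is chosen by looking at the true error. For Matérn kernels of integer Sobolev order on smooth domains, the ceiling is strictly below that of ridge regression. A few additional regressors remove it.

## 1. Introduction

The first step of kernel principal component analysis is to subtract the mean of the data in feature space (Schölkopf et al., 1998). Mosci et al. (2007) proved that, on data which are already centered, least squares on the leading components coincides with spectral cut-off. Their Remark 1 points out that otherwise the relation between the two algorithms is unclear, because centering changes the eigenvectors.

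Later theory has established that the uncentered cut-off does not *saturate*. If the target lies in the range of the $r$-th power of the kernel integral operator, cut-off attains the minimax rate for every $r\ge1/2$ (Bauer et al., 2007; Dicker et al., 2017; Blanchard & Mücke, 2018). Ridge regression stops improving at $r=1$ (Li et al., 2023). This is a standard argument in favor of KPCR, and we ask whether it survives centering.

Centering is a perturbation of rank one, so one might expect it to cost one degree of freedom. In fact it changes the exponent of the learning rate. The ceiling is determined by the smoothness $a$ of the constant function, and it is not monotone in $a$. It is lowest when the constants are on the borderline of belonging to the hypothesis space.

For example, take the Laplace kernel with uniform inputs on an interval, and let the target be the first eigenfunction. Uncentered cut-off attains the rate $n^{-1+\epsilon}$ for every $\epsilon>0$, and ridge regression attains $n^{-4/5}$. Centered KPCR with the best number of components has error of order exactly $n^{-3/4}$. Ridge regression with an unpenalized intercept obeys the same lower bound in expectation.

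Earlier work on centering compares eigenvalues and eigenvectors (Cadima & Jolliffe, 2009; Honeine, 2014), bounds the reconstruction error (Blanchard et al., 2007), or derives the centered regression formulas (Hallgren, 2021). Hall and Horowitz (2007) analyze a centered estimator, but measure smoothness in the centered eigenbasis. The recent risk bounds of Hucker and Wahl (2023) and the dominance theorems of Kim et al. (2026) assume covariates with mean zero, for which the two population operators coincide. To our knowledge, saturation caused by centering has not been identified before.

The closest phenomenon we know is the dependence of spline smoothing rates on boundary conditions (Rice & Rosenblatt, 1983). Our results show that centering imposes an abstract form of such conditions. We start from classical identities for modified eigenproblems (Golub, 1973). Lemma 1 is a counterpart, for discrete spectra, of the density formula in rank-one perturbation theory (Aronszajn, 1957; Donoghue, 1965). The exchange of $a$ and $1-a$ has a precedent in the duality of strings (Kac & Krein, 1974).

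Section 2 fixes the assumptions and Section 3 relates the two eigensystems. Section 4 states and proves the rates. Section 5 computes the ceiling for specific kernels, and Section 6 discusses the results.

## 2. Setting

The sample $\mathbf z=(\mathbf x,\mathbf y)$ consists of $n$ independent draws from a distribution $\rho$ on $X\times[-M,M]$, with $X\subset\mathbb R^d$. The regression function is $f_\rho$, and the excess square risk of $f$ is $\|f-f_\rho\|_\rho^2$, where the norm is that of $L^2=L^2(\rho_X)$. The empirical inner product is $\langle f,g\rangle_n=\frac1n\sum_i f(x_i)g(x_i)$.

Constants in $\lesssim$ and $\asymp$ may depend on the kernel, on $\rho$ and on fixed exponents, but not on $n$ or on the spectral variable $t$. Estimates in $t$ are meant for small $t$. We call the noise *nondegenerate* if $\operatorname{Var}(y\mid x)$ is bounded below by a positive constant.

### 2.1. Kernels and Smoothness

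Let $K$ be a continuous positive definite kernel, scaled so that $K(x,x)\le1$. Let $\mathcal H$ be its reproducing kernel Hilbert space and $\Phi(x)=K(x,\cdot)$. Unmarked norms and inner products are those of $\mathcal H$. Put

$$\mu=\mathbb E\,\Phi(x),\qquad T=\mathbb E\,\Phi(x)\otimes\Phi(x),\qquad C=T-\mu\otimes\mu,$$

and write $\mu_{\mathbf x},T_{\mathbf x},C_{\mathbf x}$ for the empirical versions.

Let $L$ be the integral operator of $K$ on $L^2$, with positive eigenvalues $t_1\ge t_2\ge\dots$ and orthonormal eigenfunctions $\phi_j$. We use the usual capacity and source conditions.

**(A1)** $t_j\asymp j^{-b}$ for some $b>1$.

**(A2)** $f_\rho=\sum_{j\ge1}f_j\phi_j$ with $\sum_jf_j^2t_j^{-2r}<\infty$, for some $r\ge1/2$.

Condition (A2) implies that $f_\rho$ agrees almost everywhere with an element of $\mathcal H$. Under (A1) and (A2) the minimax rate is $n^{-2rb/(2rb+1)}$. Spectral cut-off of $T_{\mathbf x}$ attains it for all $r$ (Blanchard & Mücke, 2018), and ridge regression attains it for $r\le1$ (Caponnetto & De Vito, 2007).

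Our third condition concerns the constant function. Expand it as

$$\mathbf 1=c_0\phi_0+\sum_{j\ge1}c_j\phi_j,$$

where $c_0\ge0$ and $\phi_0$ is a unit vector in $\ker L$, and set $t_0=0$. The first term is absent exactly when $\mathbf 1$ lies in the $L^2$ closure of $\mathcal H$, as it does for universal kernels.

**(A3)** $\nu(t):=\sum_{0<t_j\le t}c_j^2\asymp t^{2a}$ for some $a>0$.

## 3. Centered Principal Component Regression and Spectral Cut-Off

Let $\sigma_1\ge\sigma_2\ge\dots$ be the positive eigenvalues of $C_{\mathbf x}$, with orthonormal eigenvectors $v_j$. The principal components

$$e_j(x)=\sigma_j^{-1/2}\langle v_j,\Phi(x)-\mu_{\mathbf x}\rangle$$

are orthonormal for $\langle\cdot,\cdot\rangle_n$ and have empirical mean zero. For weights $1\ge g_1\ge g_2\ge\dots\ge0$, define

$$f_{\mathbf z}^g=\bar y+\sum_jg_j\langle\mathbf y,e_j\rangle_n\,e_j.\tag{1}$$

Centered KPCR with $m$ components, written $f_{\mathbf z}^m$, has $g_j=1$ for $j\le m$ and $g_j=0$ otherwise. We put $m(\lambda)=\#\{j:\sigma_j>\lambda\}$. The weights $g_j=\sigma_j/(\sigma_j+\lambda)$ give ridge regression with an unpenalized intercept.

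To compare the two population eigensystems, let $Q$ be the projection of $L^2$ onto the functions of mean zero, and put

$$B=QLQ,\qquad\alpha=\langle\mathbf 1,L\mathbf 1\rangle_\rho,\qquad\beta=QL\mathbf 1.$$

The map $A:\mathcal H\to L^2$, $Af=Qf$, satisfies $A^*A=C$ and $AA^*=B$. Hence $B$ and $C$ have the same positive eigenvalues $u_1\ge u_2\ge\dots$, and $t_{i+1}\le u_i\le t_i$ by interlacing.

Let $\psi_i$ be the corresponding orthonormal eigenfunctions of $B$. Since $\beta=A\mu$, we can write $\beta=\sum_i\beta_i\psi_i$. Then $L\psi_i=u_i\psi_i+\beta_i\mathbf 1$ and $L\mathbf 1=\alpha\mathbf 1+\beta$. Taking inner products with $\phi_j$ gives, for $j\ge0$,

$$(t_j-u_i)\langle\phi_j,\psi_i\rangle_\rho=c_j\beta_i,\qquad(t_j-\alpha)c_j=\langle\beta,\phi_j\rangle_\rho.\tag{2}$$

Finally, let $G(t)=\langle\mathbf 1,(L+t)^{-1}\mathbf 1\rangle_\rho$. The Schur complement formula for the splitting $L^2=\mathbb R\mathbf 1\oplus\mathbf 1^\perp$ reads

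$$\frac1{G(t)}=\alpha+t-\sum_i\frac{\beta_i^2}{u_i+t},\qquad t>0.\tag{3}$$

The first identity in (2) is the source of saturation. An eigenfunction $\phi_j$ with nonzero mean has centered coefficients asymptotically proportional to $\beta_i$. In the centered basis it is therefore exactly as rough as $\beta$.

## 4. Centering and Generalization

Define

$$q=\begin{cases}\max\{a,1-a\}&\text{if }c_0=0,\\1+a&\text{if }c_0>0.\end{cases}\tag{4}$$

Put $\tau=1$ if $q=1/2$ and $\tau=0$ otherwise. For integers $0\le l<r-q$, let

$$\gamma_l=\sum_{j\ge1}\frac{f_jc_j}{t_j^{\,l+1}}.\tag{5}$$

These series converge absolutely by Cauchy–Schwarz, because $r-l>q\ge1-a$. If $f_\rho=Lh$ with $h\perp\ker L$, then $\gamma_0$ is the mean of $h$.

**Theorem 1.** *Assume (A1)–(A3).*

*(a) Suppose that $\gamma_l\ne0$ for some $0\le l<r-q$. Let $k$ be the least such $l$, put $s=q+k$, and define*

$$\lambda_n=\Big(\frac{(\log n)^{2\tau}}n\Big)^{\frac b{2sb+1}},\qquad\varepsilon_n=\frac{\lambda_n^{-1/b}}n=n^{-\frac{2sb}{2sb+1}}(\log n)^{-\frac{2\tau}{2sb+1}}.\tag{6}$$

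*Then $\|f_{\mathbf z}^{m(\lambda_n)}-f_\rho\|_\rho^2=O_P(\varepsilon_n)$. If the noise is nondegenerate, then with probability tending to one*

$$\min_m\|f_{\mathbf z}^m-f_\rho\|_\rho^2\gtrsim\varepsilon_n,\qquad\inf_g\,\mathbb E\big[\|f_{\mathbf z}^g-f_\rho\|_\rho^2\,\big|\,\mathbf x\big]\gtrsim\varepsilon_n,\tag{7}$$

*where $g$ ranges over all weights as in (1) that do not depend on the labels.*

*(b) Suppose that there is no such $l$, and that either $r=1/2$ or $r-q\notin\{0,1,2,\dots\}$. Then $\lambda_n=n^{-b/(2rb+1)}$ gives $\|f_{\mathbf z}^{m(\lambda_n)}-f_\rho\|_\rho^2=O_P(n^{-2rb/(2rb+1)})$.*

Thus centering does not affect the rate for $r<q$. For $r>q$, every target outside the hyperplane $\gamma_0=0$ is learned as if its smoothness were only $q$. Each further condition $\gamma_l=0$ gains exactly one unit of smoothness. The first bound in (7) holds simultaneously for all $m$, so cross validation cannot avoid it.

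Centering is not always the worse choice. A constant target is learned at rate $1/n$ with $m=0$, although its smoothness relative to $L$ is only $a$. It is therefore natural to look for one estimator that serves both scales of smoothness. For an integer $k\ge0$, let

$$\mathcal V=\operatorname{span}\big(\{v_j:\sigma_j>\lambda\}\cup\{C_{\mathbf x}^l\mu_{\mathbf x}:0\le l<k\}\big).$$

Define $\tilde f_{\mathbf z}=\bar y+\langle\hat w,\Phi-\mu_{\mathbf x}\rangle$, where $\hat w$ minimizes

$$\big\|\mathbf y-\bar y-\langle v,\Phi-\mu_{\mathbf x}\rangle\big\|_n^2+\frac{\log^2n}n\|v\|^2\qquad\text{over }v\in\mathcal V.$$

The penalty parameter is much smaller than the threshold used below, and serves to stabilize the added regressors.

**Theorem 2.** *Assume $t_j\lesssim j^{-b}$ with $b>1$, and let $f_\rho\in\mathbb R\mathbf 1+\operatorname{Ran}L^r+\operatorname{Ran}B^r$ with $1/2\le r\le k+1/2$. For $\lambda=n^{-b/(2rb+1)}$,*

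$$\|\tilde f_{\mathbf z}-f_\rho\|_\rho^2=O_P\big(n^{-2rb/(2rb+1)}\big).$$

This result does not require (A3).

### 4.1. Proof of the Spectral Estimates

We repeatedly use two elementary facts about a finite measure $\pi$ on $(0,1]$. Let $h(t)=t^p\log^{-2\tau}(e/t)$ with $p\ge0$.

First, if $\pi((t/2,t])\lesssim h(t)$, summing over dyadic intervals gives

$$\int_{(0,t]}u^\zeta d\pi\lesssim t^\zeta h(t)\quad(p+\zeta>0),\qquad\int_{(t,1]}u^\zeta d\pi\lesssim t^\zeta h(t)\quad(p+\zeta<0).\tag{8}$$

The second integral is $O(\log(e/t))$ when $p+\zeta\ge0$.

Second, if $p>0$ and $\pi((0,t])\asymp h(t)$, then for a sufficiently small fixed $\eta>0$,

$$\pi((\eta t,t])\asymp h(t).\tag{9}$$

**Lemma 1.** *Under (A3),*

$$\sum_{u_i\le t}\beta_i^2\asymp\frac{\nu(t)}{G(t)^2}\asymp t^{2q}\log^{-2\tau}(e/t).$$

*Proof.* Put $\Gamma(t)=\sum_{t_j>t}c_j^2/t_j$. By (8) and (9), $\Gamma(t)$ has order $1$, $\log(e/t)$ or $t^{2a-1}$ according as $a>1/2$, $a=1/2$ or $a<1/2$. Moreover,

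$$\tfrac12\Gamma(t)\le G(t)-c_0^2/t\le\Gamma(t)+\nu(t)/t.$$

So $G\asymp\Gamma$ if $c_0=0$, and $G(t)\asymp1/t$ if $c_0>0$. This proves the second equivalence.

*Upper bound.* Let $u_i\le t$. Expanding $\langle\mathbf 1,\psi_i\rangle_\rho=0$ with (2) gives

$$\beta_i\Big(\sum_{t_j>2t}\frac{c_j^2}{t_j-u_i}-\frac{c_0^2}{u_i}\Big)=-\Big\langle\sum_{0<t_j\le2t}c_j\phi_j,\ \psi_i\Big\rangle_\rho.$$

If $c_0=0$, the factor in parentheses is at least $\Gamma(2t)$. If $c_0>0$, its modulus is at least $c_0^2/t-2\Gamma(2t)$, and $\Gamma(2t)=o(1/t)$. In both cases the modulus is $\gtrsim G(t)$. Bessel's inequality yields $G(t)^2\sum_{u_i\le t}\beta_i^2\lesssim\nu(2t)$.

*Lower bound.* Fix $\Lambda\ge2$ and define, for $0\le x\le t$,

$$D(x)=\alpha-x-\sum_{u_i>\Lambda t}\frac{\beta_i^2}{u_i-x}.$$

For $t_j\le t$, the two identities in (2) combine to give $c_jD(t_j)=-\langle\sum_{u_i\le\Lambda t}\beta_i\psi_i,\phi_j\rangle_\rho$. By Bessel's inequality,

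$$\sum_{0<t_j\le t}c_j^2D(t_j)^2\le\sum_{u_i\le\Lambda t}\beta_i^2.\tag{10}$$

Suppose first that $c_0=0$. Eliminating $\alpha$ by (3), we find

$$D(x)\ge D(t)\ge\frac1{G(t)}-2t-4t\sum_{u_i>\Lambda t}\frac{\beta_i^2}{u_i^2}.$$

Here $t=o(1/G(t))$. By (8) and the upper bound already proved, the last term is

- $o(1)$ if $a>1/2$;
- $O(\log^{-2}(e/t))$ if $a=1/2$;
- $O(\Lambda^{-2a}t^{1-2a})$, with a constant independent of $\Lambda$, if $a<1/2$.

For $\Lambda$ large and $t$ small, it follows in each case that $D\ge1/(2G(t))$ on $[0,t]$. The left side of (10) is then $\gtrsim\nu(t)/G(t)^2$.

Suppose next that $c_0>0$. Letting $t\to0$ in (3) gives $\alpha=\sum_i\beta_i^2/u_i$. Therefore

$$D(x)\le\sum_{u_i\le\Lambda t}\frac{\beta_i^2}{u_i}-x=O(t^{1+2a})-x.$$

Thus $|D|\gtrsim t$ on $(\eta t,t]$. By (9), the left side of (10) is $\gtrsim t^{2+2a}$.

In both cases, replacing $t$ by $t/\Lambda$ finishes the proof. □

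We now turn to the population bias of the centered method,

$$\Psi(t)=\sum_{u_i\le t}\langle f_\rho,\psi_i\rangle_\rho^2.$$

**Lemma 2.** *In case (a) of Theorem 1, $\Psi(t)\asymp t^{2s}\log^{-2\tau}(e/t)$. In case (b), $\Psi(t)\lesssim t^{2r}$.*

*Proof.* If $r=1/2$, the claim follows from $Qf_\rho\in\operatorname{Ran}A=\operatorname{Ran}B^{1/2}$. Assume $r>1/2$. In case (b), let $k$ be the least nonnegative integer with $q+k>r$. In both cases, every $0\le l<k$ satisfies $l<r-q$ and $\gamma_l=0$.

The part $f'=\sum_{t_j\le2t}f_j\phi_j$ of the target has $\|f'\|_\rho\lesssim t^r$. For $u_i\le t$, (2) gives

$$\langle f_\rho-f',\psi_i\rangle_\rho=\beta_i\sum_{t_j>2t}\frac{f_jc_j}{t_j-u_i}=\beta_i\Big(\sum_{l<k}u_i^l\sum_{t_j>2t}\frac{f_jc_j}{t_j^{l+1}}+u_i^kF_t(u_i)\Big),$$

where

$$F_t(u)=\sum_{t_j>2t}\frac{f_jc_j}{t_j^k(t_j-u)}.$$

Since $\gamma_l=0$, the inner sum with index $l$ is minus the same sum over $0<t_j\le2t$. By Cauchy–Schwarz and (8), it is $O(t^{r+a-l-1})$. By Lemma 1, the terms with $l<k$ therefore have $\ell^2$ norm $O(t^{r+a-1+q})$ over $\{i:u_i\le t\}$. As $q\ge1-a$, we obtain

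$$\Psi(t)^{1/2}=\Big(\sum_{u_i\le t}\beta_i^2u_i^{2k}F_t(u_i)^2\Big)^{1/2}+O(t^r).\tag{11}$$

In case (a), dominated convergence gives

$$\sup_{0\le u\le t}|F_t(u)-\gamma_k|\le\sum_{j\ge1}\frac{|f_jc_j|}{t_j^{k+1}}\min\Big\{1,\frac{2t}{t_j}\Big\}\longrightarrow0.$$

By Lemma 1 and (9), the sum in (11) has order $t^{2s}\log^{-2\tau}(e/t)$. The remainder is negligible because $r>s$.

In case (b), Cauchy–Schwarz and (8) give $F_t(u)^2\lesssim\log(e/t)+t^{2(r+a-k-1)}$. The sum in (11) is then

$$\lesssim t^{2(q+k)}\log(e/t)+t^{2(r+a-1+q)}\lesssim t^{2r}.\qquad\square$$

### 4.2. Proof of the Error Estimates

We use two published concentration results.

The first is the operator Bernstein inequality, in the following consequence of Rudi et al. (2015, Proposition 8). Let $Z_i$ be bounded independent copies of a random vector in a separable Hilbert space. Put $S=\mathbb E\,Z\otimes Z$ and $S_n=\frac1n\sum_iZ_i\otimes Z_i$. If $t\to0$ and $nt/\log n\to\infty$, then with probability tending to one

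$$\|(S+t)^{-1/2}(S_n-S)(S+t)^{-1/2}\|\lesssim\sqrt{\log n/(nt)}.$$

The second is Talagrand's inequality (Ledoux, 2001, Corollary 4.10). Let $F$ be a convex 1-Lipschitz function of independent variables, each confined to an interval of length $2M$. Then $F$ differs from its median by more than $u$ with probability at most $4\exp(-u^2/(16M^2))$.

**Lemma 3.** *Let $(S,S_{\mathbf x})$ be $(T,T_{\mathbf x})$ or $(C,C_{\mathbf x})$. Let $\ell=1$ or $\ell\ge2$, and let $t_*\to0$ with $nt_*^\ell/\log n\to\infty$. There is $\delta\lesssim\sqrt{\log n/(nt_*^\ell)}$ such that, with probability tending to one,*

$$(1-\delta)(S^\ell+t^\ell)\preceq S_{\mathbf x}^\ell+t^\ell\preceq(1+\delta)(S^\ell+t^\ell)\qquad\text{for all }t\ge t_*.$$

*Proof.* It is enough to treat $t=t_*$. For $\ell=1$, apply Bernstein's inequality to $\Phi$ or to $\Phi-\mu$. In the centered case there is an additional term $(\mu_{\mathbf x}-\mu)\otimes(\mu_{\mathbf x}-\mu)$, whose norm is $O_P(1/n)$.

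For $\ell\ge2$, note that $\|S_{\mathbf x}-S\|_{HS}=O_P(n^{-1/2})$. A Lipschitz function acts on self-adjoint operators with the same Lipschitz constant in Hilbert–Schmidt norm. Hence $\|S_{\mathbf x}^{\ell/2}-S^{\ell/2}\|\le\vartheta\,t_*^{\ell/2}$ with probability tending to one, where $\vartheta=\sqrt{\log n/(nt_*^\ell)}$. For every $v$ it follows that

$$\big|\|S_{\mathbf x}^{\ell/2}v\|^2-\|S^{\ell/2}v\|^2\big|\le(\vartheta+\vartheta^2)\big(\|S^{\ell/2}v\|^2+t_*^\ell\|v\|^2\big).\qquad\square$$

Let $\xi_i=y_i-f_\rho(x_i)$, and let $w\in\mathcal H$ be such that $f_\rho-\langle w,\Phi\rangle$ is constant almost everywhere. For an estimator $f=\bar y+\langle\hat w,\Phi-\mu_{\mathbf x}\rangle$, put $\Delta=\hat w-w$. Almost surely,

$$\|f-f_\rho\|_\rho^2=\langle\Delta,C\Delta\rangle+\big(\bar\xi+\langle\Delta,\mu-\mu_{\mathbf x}\rangle\big)^2.$$

Suppose that $t_*\to0$ and $nt_*/\log n\to\infty$. With probability tending to one, Lemma 3 holds for $\ell=1$ with $\delta\le1/2$, and $\|\mu-\mu_{\mathbf x}\|^2\le t_*$. On this event, for all $\Delta$,

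$$\langle\Delta,(\tfrac12C_{\mathbf x}-t_*)\Delta\rangle\le\langle\Delta,C\Delta\rangle\le\|f-f_\rho\|_\rho^2\le2\bar\xi^2+4\langle\Delta,(C_{\mathbf x}+t_*)\Delta\rangle.\tag{12}$$

The next theorem converts estimates on $\Psi$ into learning rates.

**Theorem 3.** *Assume (A1) and $f_\rho\in\mathcal H$. For any $s\ge1/2$ and $\tau\in\{0,1\}$, put $\omega(t)=t^{2s}\log^{-2\tau}(e/t)$, and define $\lambda_n,\varepsilon_n$ by (6). If $\Psi\lesssim\omega$, then $\|f_{\mathbf z}^{m(\lambda_n)}-f_\rho\|_\rho^2=O_P(\varepsilon_n)$. If $\Psi\asymp\omega$ and the noise is nondegenerate, then (7) holds with probability tending to one.*

*Proof.* Write $\lambda=\lambda_n$, so that $\omega(\lambda)\asymp\varepsilon_n$. Put $p=2s-1$ and $h(t)=\omega(t)/t$. Take $\ell=1$ if $s<1$ and $\ell=2s$ otherwise. Then $p<\ell\le2s$.

Let $\lambda_0=\lambda n^{-\epsilon}$, with $\epsilon>0$ so small that $n\lambda_0^{2s}\ge n^\epsilon$. We work on an event, determined by $\mathbf x$ and of probability tending to one, on which two things hold:

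- inequality (12) with $t_*=\lambda_0$;
- Lemma 3 for $C$ with $t_*=\lambda_0/2$, for both exponents $1$ and $\ell$.

Here $\delta$ is bounded by a negative power of $n$. By the min–max principle and $u_j\asymp j^{-b}$, for every fixed $\Lambda\ge1$,

$$m(\Lambda\lambda)\asymp\lambda^{-1/b}=n\varepsilon_n.\tag{13}$$

*Step 1: the empirical spectrum of the target.* Choose $w\perp\ker C$. Let $\theta$ and $\hat\theta$ be the spectral measures of $w$ for $C$ and $C_{\mathbf x}$. Since $Aw=Qf_\rho$, we have $\Psi(t)=\int_{(0,t]}u\,d\theta$, and so $\theta((t/2,t])\lesssim h(t)$. Define

$$J(t)=\langle w,t^\ell(C^\ell+t^\ell)^{-1}w\rangle,$$

and define $\hat J$ in the same way from $C_{\mathbf x}$.

If $p>0$, then $J\lesssim h$ by (8). If $p=0$, then $J\le\|w\|^2$. In either case $J(t)\lesssim h(t)\log^2(e/t)$. Inverting the inequalities of Lemma 3 gives

$$|\hat J(t)-J(t)|\le2\delta J(t)=o(h(t))\quad\text{uniformly on }[\lambda_0/2,1].\tag{14}$$

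In particular, for fixed $\Lambda\ge1$,

$$\lambda_0\,\hat\theta([0,\Lambda\lambda])\le2\lambda_0\hat J(\Lambda\lambda)=o(\omega(\lambda)).\tag{15}$$

To localize the spectrum, observe that

$$J(t)-J(t/2)=\int\chi(u/t)\,d\theta(u),\qquad\chi(x)=\frac1{1+x^\ell}-\frac1{1+(2x)^\ell}\asymp\min\{x^\ell,x^{-\ell}\}.$$

This integral is $\lesssim h(t)$ by (8), and by (14) the same holds with $\hat\theta$ in place of $\theta$. Hence

$$\hat\theta((t/2,t])\lesssim h(t)\qquad(\lambda_0\le t\le1).\tag{16}$$

If $\Psi\asymp\omega$, then (9) also gives $\int\chi(u/\lambda)\,d\theta\gtrsim h(\lambda)$, and (14) transfers this bound to $\hat\theta$. We estimate three parts of the latter integral using (8), (15) and (16). For fixed $\Lambda$ and large $n$:

- the range $u>\Lambda\lambda$ contributes $O(\Lambda^{p-\ell}h(\lambda))$;
- the range $\lambda_0<u\le\lambda/\Lambda$ contributes $O(\Lambda^{-p-\ell}h(\lambda))$;
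- the range $u\le\lambda_0$ contributes $o(h(\lambda))$.

The implied constants do not depend on $\Lambda$. We may therefore fix $\Lambda$ so that

$$\hat\theta((\lambda/\Lambda,\Lambda\lambda])\gtrsim h(\lambda).\tag{17}$$

*Step 2: the upper bound.* For the estimator (1),

$$\Delta=-\Big(I-\sum_jg_j\,v_j\otimes v_j\Big)w+\sum_jg_j\sigma_j^{-1/2}\langle\xi,e_j\rangle_n\,v_j.\tag{18}$$

For KPCR with $m(\lambda)$ components, (12) and $\mathbb E[\langle\xi,e_j\rangle_n^2\mid\mathbf x]\le M^2/n$ give

$$\mathbb E\big[\|f_{\mathbf z}^{m(\lambda)}-f_\rho\|_\rho^2\,\big|\,\mathbf x\big]\lesssim\int_{[0,\lambda]}(u+\lambda_0)\,d\hat\theta+\frac{1+m(\lambda)}n.$$

This is $O(\varepsilon_n)$ by (13), (15) and (16). Markov's inequality proves the first claim.

*Step 3: too few components.* From now on assume $\Psi\asymp\omega$ and nondegenerate noise, and put $m_0=m(\Lambda\lambda)$.

If $m\le m_0$, then $\Delta$ and $-w$ have the same projection on the spectral subspace of $C_{\mathbf x}$ for $[0,\Lambda\lambda]$. The operator $\frac12C_{\mathbf x}-\lambda_0$ is positive on the orthogonal complement. By (12), (15) and (17),

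$$\|f_{\mathbf z}^m-f_\rho\|_\rho^2\ge\frac\lambda{2\Lambda}\hat\theta((\lambda/\Lambda,\Lambda\lambda])-\lambda_0\hat\theta([0,\Lambda\lambda])\gtrsim\varepsilon_n.\tag{19}$$

*Step 4: too many components.* Condition on $\mathbf x$ and let $m>m_0$. By (18), $C^{1/2}\Delta=z+W\xi$ for a fixed $z\in\mathcal H$ and a fixed linear map $W:\mathbb R^n\to\mathcal H$. Write $|\cdot|$ for the Euclidean norm.

For $\xi'$ in the span of the vectors $(e_j(x_i))_i$, $j\le m_0$, the first inequality of (12) gives

$$\|W\xi'\|^2\ge\sum_{j\le m_0}\Big(\frac12-\frac{\lambda_0}{\sigma_j}\Big)\langle\xi',e_j\rangle_n^2\ge\frac{|\xi'|^2}{4n}.$$

Thus $W$ has $m_0$ singular values of size at least $(4n)^{-1/2}$. Let $\Pi$ project onto the corresponding right singular vectors. Projecting $z+W\xi$ onto the left singular vectors, we get

$$\|z+W\xi\|^2\ge\frac{|\Pi\xi-\xi^0|^2}{4n}$$

for some fixed $\xi^0\in\mathbb R^n$.

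We now use the distance-to-a-subspace argument of Tao and Vu (2006). The function $F(\xi)=|\Pi\xi-\xi^0|$ is convex and 1-Lipschitz. Since the noise is centered and nondegenerate, $\mathbb EF^2\ge\mathbb E|\Pi\xi|^2\gtrsim m_0$. By Talagrand's inequality, the median of $F$ is within $O(M)$ of $(\mathbb EF^2)^{1/2}$. Consequently $F^2\gtrsim m_0$ except with probability exponentially small in $m_0$.

By (13), $m_0$ grows at least like a positive power of $n$. A union bound over $m\le n$, together with (19), proves the first inequality in (7).

*Step 5: general weights.* Write again $C^{1/2}\Delta=z+W\xi$, now for weights $g$. The conditional expected error is $\gtrsim\|z\|^2+\|W\|_{HS}^2$. If $g_{m_0}\ge1/2$, then

$$\|W\|_{HS}^2=\sum_j\frac{g_j^2\langle v_j,Cv_j\rangle}{n\sigma_j}\ge\frac{m_0}{16n}\gtrsim\varepsilon_n.$$

Otherwise $1/2\le1-g_j\le1$ for all $j>m_0$. The computation in (19), with its first term divided by four, then gives $\|z\|^2\gtrsim\varepsilon_n$. □

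*Proof of Theorem 1.* Combine Lemma 2 with Theorem 3. In case (b), apply Theorem 3 with $s=r$ and $\tau=0$. □

*Proof of Theorem 2.* Put $r'=r-1/2\le k$ and $t_*=\log^2n/n$. By polar decomposition of $A$ and of the inclusion $\mathcal H\to L^2$, we may take $w=T^{r'}w_1+C^{r'}w_2$ in (12), with $w_1,w_2\in\mathcal H$.

Let $\ell=1$ if $r<1$ and $\ell=2r$ otherwise. For $S=T$ and $S=C$, Lemma 3 gives $S^\ell\preceq2(S_{\mathbf x}+\lambda)^\ell$ with probability tending to one. The power $2r'/\ell<1$ is operator monotone, so

$$w=(T_{\mathbf x}+\lambda)^{r'}w_3+(C_{\mathbf x}+\lambda)^{r'}w_4,\qquad\|w_3\|+\|w_4\|\lesssim1.$$

Split the first summand at level $\lambda$ of the spectrum of $T_{\mathbf x}$. The lower part $w_5$ has norm $O(\lambda^{r'})$. The upper part equals $T_{\mathbf x}^kw_6$ with $\|w_6\|\lesssim\lambda^{r'-k}$.

The telescoping identity

$$T_{\mathbf x}^k-C_{\mathbf x}^k=\sum_{l<k}C_{\mathbf x}^l(\mu_{\mathbf x}\otimes\mu_{\mathbf x})T_{\mathbf x}^{k-1-l},$$

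familiar from low-rank updates of matrix functions (Beckermann et al., 2018), shows that $T_{\mathbf x}^k-C_{\mathbf x}^k$ has range in $\mathcal V$. Let $P$ be the spectral projection of $C_{\mathbf x}$ for $[0,\lambda]$. Then

$$\tilde w=w-w_5-PC_{\mathbf x}^kw_6-P(C_{\mathbf x}+\lambda)^{r'}w_4\in\mathcal V.$$

Write $|v|_{\mathbf x}^2=\langle v,C_{\mathbf x}v\rangle$. Each of the three subtracted vectors has norm $O(\lambda^{r'})$ and satisfies $|v|_{\mathbf x}^2\le\lambda\|v\|^2$. For $w_5$ this uses $C_{\mathbf x}\preceq T_{\mathbf x}$. Hence $|\tilde w-w|_{\mathbf x}^2\lesssim\lambda^{2r}$ and $\|\tilde w\|\lesssim1$.

Let $\Pi$ project $\mathbb R^n$ onto the centered sample values of the elements of $\mathcal V$. Comparing the objective at $\hat w$ and at $\tilde w$ gives

$$|\hat w-w|_{\mathbf x}^2+t_*\|\hat w\|^2\le|\tilde w-w|_{\mathbf x}^2+t_*\|\tilde w\|^2+2\|\Pi\xi\|_n|\hat w-\tilde w|_{\mathbf x}.$$

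It follows that $\langle\Delta,(C_{\mathbf x}+t_*)\Delta\rangle\lesssim\lambda^{2r}+t_*+\|\Pi\xi\|_n^2$.

As in (13), $m(\lambda)\lesssim\lambda^{-1/b}$, so $\mathbb E[\|\Pi\xi\|_n^2\mid\mathbf x]\le M^2(m(\lambda)+k)/n\lesssim\lambda^{2r}$. Since also $t_*\lesssim\lambda^{2r}$, the claim follows from (12). □

## 5. Examples

**Matérn kernels.** Let $X\subset\mathbb R^d$ be the closure of a bounded domain with smooth boundary, and let $\rho_X$ have a density bounded between two positive constants. Let $K$ be translation invariant, with Fourier transform proportional to $(1+|\cdot|^2)^{-N}$ for an integer $N>d/2$. In odd dimensions this includes the Laplace kernel. Condition (A1) holds with $b=2N/d$ (Edmunds & Triebel, 1996).

**Proposition 1.** *In this setting $c_0=0$, and (A3) holds with $a=q=\frac12+\frac1{4N}$.*

This ceiling corresponds to half a derivative beyond $\mathcal H$, the classical threshold at which a boundary condition of order $N$ appears in interpolation spaces (Grisvard, 1967). The point to check is that the constant function always violates that condition.

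*Proof.* We use standard elliptic regularity, interpolation and trace estimates (Lions & Magenes, 1972). Up to scaling, $\mathcal H$ consists of the restrictions to $X$ of functions in $H^N(\mathbb R^d)$, with the quotient norm. In particular $\mathbf 1\in\mathcal H$.

Let $U$ be the extension of $\mathbf 1$ of least norm. It solves $(1-\nabla^2)^NU=0$ outside $X$, is smooth up to $\partial X$ from outside, and decays exponentially together with its derivatives. Green's formula gives

$$\langle U,f\rangle_{H^N}=\int_Xf+\sum_{i<N}\int_{\partial X}p_i\,\partial_{\mathbf n}^if,\tag{20}$$

where the $p_i$ are smooth and $p_{N-1}$ is, up to sign, the exterior normal derivative $\partial_{\mathbf n}^NU$.

We claim that $p_{N-1}\not\equiv0$. Otherwise all derivatives of $U$ up to order $N$ would match across $\partial X$, so $U\in H^{N+1}$. Each first derivative of $U$ would then be an element of $H^N$ that vanishes on $X$ and is orthogonal to $C_c^\infty(\mathbb R^d\setminus X)$. That space is dense among the elements of $H^N$ vanishing on $X$. So $\nabla U=0$, which is impossible.

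Let $\theta=\sum_j(c_j^2/t_j)\,\delta_{t_j}$ be the spectral measure of $\mathbf 1\in\mathcal H$ for $T$. Then

$$J(t):=\int\frac t{u+t}\,d\theta(u)=\sup_{f\in H^N(\mathbb R^d)}\frac{\langle U,f\rangle_{H^N}^2}{\|f\|_{H^N}^2+t^{-1}\|f\|_\rho^2}.$$

Put $p=1/(2N)$. If the denominator equals one, then $\|f\|_{L^2(X)}\lesssim t^{1/2}$, and interpolation gives $\|f\|_{H^{N-1}(X)}\lesssim t^p$. For $i<N$, the trace inequality yields

$$\|\partial_{\mathbf n}^if\|_{L^2(\partial X)}^2\lesssim\|f\|_{H^{N-1}(X)}\|f\|_{H^N(X)}\lesssim t^p.$$

By (20), $J(t)\lesssim t^p$.

For the reverse inequality, use normal coordinates $(x',z)\in\partial X\times\mathbb R$ near the boundary, and put $\epsilon=t^p$. Take $f=\epsilon^{N-1}p_{N-1}(x')\vartheta(z/\epsilon)$, where $\vartheta\in C_c^\infty(\mathbb R)$ equals $z^{N-1}/(N-1)!$ near zero. The denominator is $O(1/\epsilon)$, while (20) tends to $\int_{\partial X}p_{N-1}^2>0$. Hence $J(t)\asymp t^p$.

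Now $\theta((0,t])\le2J(t)\lesssim t^p$. By (8), we also have $J(t)\le\theta((0,\Lambda t])+O(\Lambda^{p-1}t^p)$. Taking $\Lambda$ large shows that $\theta((0,t])\asymp t^p$. By (9), $\nu(t)=\int_{(0,t]}u\,d\theta\asymp t^{1+p}$. □

Since $K>0$, the first eigenfunction $\phi_1$ has constant sign, and so $c_1\ne0$. For $f_\rho=\phi_1$, condition (A2) holds for every $r$, and $\gamma_0=c_1/t_1\ne0$. With nondegenerate noise we obtain the following rates. The first two are the known results recalled in Section 2, and the last two come from Theorem 1.

| Method | Excess risk |
|---|---|
| Uncentered spectral cut-off | $O_P(n^{-1+\epsilon})$ for every $\epsilon>0$ |
| Ridge without intercept | $O_P(n^{-4N/(4N+d)})$ |
| Centered KPCR, best $m$ | of order $n^{-(2N+1)/(2N+1+d)}$ |
| Ridge with unpenalized intercept | $\gtrsim n^{-(2N+1)/(2N+1+d)}$ in conditional expectation |

**The Brownian kernel.** Let $K(x,x')=\min\{x,x'\}$, with uniform inputs on $[0,1]$. Then

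$$\phi_j(x)=\sqrt2\sin\big((j-\tfrac12)\pi x\big),\qquad t_j=\big((j-\tfrac12)\pi\big)^{-2},\qquad c_j^2=2t_j.$$

Thus $a=1/4$ and $q=1-a=3/4$. This can be checked directly: the centered eigenfunctions are $\sqrt2\cos(i\pi x)$, and the cosine coefficients of $\phi_1$ have order $i^{-2}$. Centered KPCR learns $\phi_1$ at rate $n^{-3/4}$.

Now move half of the input mass to the point $0$, where every function in $\mathcal H$ vanishes. The exponent $a$ is unchanged, but $c_0>0$. Hence $q=5/4$, and the rate becomes $n^{-5/6}$.

**Every ceiling occurs.** Fix $a\ge1/2$ and $b>1$. Let $\chi_1=\mathbf 1,\chi_2,\dots$ be the cosine basis of $L^2[0,1]$, and choose $c_j\propto j^{-ab-1/2}$ with $\sum_jc_j^2=1$. These coefficients are summable, so $\sum_jc_j\chi_j$ is continuous.

Let $\phi_j$ be the image of $\chi_j$ under the reflection that exchanges this function with $\mathbf 1$. The $\phi_j$ form a uniformly bounded orthonormal basis of continuous functions, with $\langle\mathbf 1,\phi_j\rangle_\rho=c_j$. The kernel $K\propto\sum_jj^{-b}\phi_j\otimes\phi_j$ therefore has $q=a$.

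For $a=1/2$, centered KPCR learns $\phi_1$ at the exact rate

$$n^{-b/(b+1)}(\log n)^{-2/(b+1)}.$$

In this case, infinite smoothness gains only a logarithm over mere membership in $\mathcal H$.

## 6. Conclusions

Under (A1)–(A3), centered KPCR and uncentered spectral cut-off share the minimax rate below the smoothness level $q$ in (4). They also share it at $r=1/2$, the case studied by Mosci et al. (2007). Above $q$, their rates differ by a power of $n$ for all targets outside a hyperplane, however the number of components is chosen. Adding $k$ regressors built from the empirical mean restores the optimal rate up to smoothness $k+1/2$, in both scales at once.

The effect disappears when $\mathbf 1$ is an eigenfunction of $L$, since then $\beta=0$. This is the case for translation invariant kernels on the torus and for dot-product kernels on the sphere, with uniform inputs. The common use of these models may explain why the effect has been easy to miss.

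We have not determined the logarithmic factors in the borderline cases excluded from Theorem 1(b), or whether fewer regressors could suffice in Theorem 2. Proposition 1 covers only integer Sobolev orders.
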